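# Limits of time-invariant online learning of a unique feedback-Nash equilibrium in linear-quadratic differential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs two linear-quadratic regulation games, with four and two players, in which the linear feedback-Nash equilibrium is unique and has index $-1$. The games yield lower bounds for finite-dimensional, locally Lipschitz, time-invariant laws that learn linear policies while observing the state and the policies of the other players. In the four-player game, if each player learns its best response to fixed opponents, from all initial conditions, with relative error below $(3-\sqrt5)/4$, then simultaneous learning is not globally uniformly ultimately bounded. The constant is sharp: for any larger tolerance, some law converges globally to the exact equilibrium. In the same game, with an exact basis, the ultimate policy error of the concurrent learning-based actor-critic method is at least an absolute positive constant, for all gains and almost all initial conditions.

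## I. Introduction

Online methods for nonzero-sum differential games let each player improve its policy using its own Bellman error (BE) while the other players do the same [1], [2]. Kamalapurkar, Klotz, and Dixon [1] evaluate the BEs at preselected points, which replaces persistence of excitation by a rank condition and removes the need for an exploration signal. Their update laws are time-invariant, and their guarantee is that the weight errors are uniformly ultimately bounded (UUB). The ultimate bound in [1] does not vanish even if the basis represents the value functions exactly. This raises the question of whether a sharper analysis, better gains, or other update laws with the same architecture can make the bound small, at least when the equilibrium is unique.

Known negative results for linear-quadratic games concern particular families of dynamics. Policy gradient methods can avoid equilibria [3]. In [4], saddle-type equilibria of potential-like games are shown to be unstable for a whole class of preconditioned gradient laws. In [5], best-response cycles are observed numerically around an apparently unique equilibrium. These results leave open the use of auxiliary states and of deliberate bias, both of which are present in [1].

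The distinction matters in finite games. The impossibility theorem for first-order uncoupled dynamics [6] is circumvented locally by auxiliary states [7]. The barriers in [8] and [9] cover general dynamics, but are built on games with a continuum of equilibria. An equilibrium of index $-1$ is unstable under myopic adjustment [10], and some mixed equilibria can be learned only with internally unstable auxiliary dynamics [7]. The corresponding sign condition in decentralized control is due to Niederlinski [11]. However, the indices in a generic finite game sum to $+1$. Hence, the index condition selects among equilibria and never excludes all of them (cf. [12]).

This paper shows that in the regulation games of [1], the index can exclude every equilibrium, even though all best responses are positive definite and stabilizing. The examples are integrators with quadratic costs in which a player is also charged for the input of another player. Three consequences are established for time-invariant learning of linear policies.

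1. In both examples, players that learn accurately against fixed opponents within distance $R$ of the equilibrium cannot jointly have an ultimate policy error below $R$, provided a common set of initial conditions traps the individual and the joint dynamics (Theorem 2).
2. In the four-player example, the best global ultimate bound jumps from infinity to zero when the permitted relative best-response error crosses $(3-\sqrt5)/4\approx0.191$ (Theorem 3).
3. In the same example, no tuning of the laws in [1] brings the ultimate policy error below an absolute constant (Theorem 4).

The first two results allow laws of any finite order that are designed with complete knowledge of the game.

## II. Problem formulation and exact solution

Consider the dynamics and instantaneous costs
$$
\dot x=\sum_{i=1}^N u_i,\qquad r_i=x^TQ_ix+\sum_{j=1}^Nu_j^TR_{ij}u_j,
$$
where $x,u_i\in\mathbb R^n$, $Q_i\succ0$, $R_{ii}=I$, and $R_{ij}\succeq0$. Player $i$ minimizes $\int_0^\infty r_i\,dt$. With $p_i\triangleq\frac12(\nabla V_i)^T$, the coupled Hamilton-Jacobi (HJ) equations are
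$$
x^TQ_ix+\sum_jp_j^TR_{ij}p_j=2p_i^T\sum_jp_j, \tag{1}
$$
and the associated policies are $u_i=-p_i$.

For linear policies $u_j=-K_jx$ with symmetric gains, let $K\triangleq(K_1,\dots,K_N)$, $\|K\|\triangleq\max_i\|K_i\|$, $S\triangleq\sum_jK_j$, and $S_i\triangleq S-K_i$. Completing the square in the Riccati equation of player $i$ gives its best response
$$
b_i(K)=\Big(Q_i+S_i^2+\sum_{j\ne i}K_jR_{ij}K_j\Big)^{1/2}-S_i\succ0, \tag{2}
$$
which depends only on the gains $K_{-i}$ of the other players. An optimal gain against any linear opponents equals a value matrix, and is therefore symmetric. Hence, the stabilizing linear feedback-Nash equilibria are exactly the fixed points of $b\triangleq(b_1,\dots,b_N)$. If $\det(I-Db(K^*))\neq0$ at a fixed point $K^*$, its sign is called the *index* of $K^*$.

**Game 1.** Let $n=1$ and $N=4$. The players form the pairs $\{1,2\}$ and $\{3,4\}$, the partner of $i$ is denoted by $i'$, and
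$$
r_i=3x^2+u_i^2+4u_{i'}^2 .
$$

**Game 2.** Let $n=N=2$, $Q_1=Q_2=11I$, $R_{12}=\operatorname{diag}(24,0)$, and $R_{21}=\operatorname{diag}(0,24)$.

**Theorem 1.** *Each game has exactly one stabilizing linear feedback-Nash equilibrium, and its index is $-1$. The equilibrium is $K^*=\mathbf 1\triangleq(1,1,1,1)$ in Game 1, and $K_1^*=\operatorname{diag}(5,1)$, $K_2^*=\operatorname{diag}(1,5)$ in Game 2. Furthermore, $V_i=x^TK_i^*x$ is the only nonnegative solution of (1) with $V_i(0)=0$, among continuously differentiable functions in Game 1 and among real-analytic functions in Game 2.*

*Proof: Game 1.* The equilibria are the positive solutions of
$$
3+K_i^2+4K_{i'}^2=2SK_i,\qquad i=1,\dots,4. \tag{3}
$$
Subtracting the equations of two partners gives $(K_i-K_{i'})(2S+3K_i+3K_{i'})=0$, so $K=(p,p,s,s)$. Then (3) reads $3+p^2=4ps=3+s^2$, and $p=s=1$.

By (2), the matrix $A\triangleq Db(\mathbf 1)$ is
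$$
A=\frac14\begin{bmatrix}0&3&-1&-1\\3&0&-1&-1\\-1&-1&0&3\\-1&-1&3&0\end{bmatrix}. \tag{4}
$$
Its eigenvalues are $\frac54,\frac14,-\frac34,-\frac34$. Hence, $\det(I-A)=-147/256<0$.

For a continuously differentiable solution of (1), the numbers $p_i(x)/x$ satisfy (3) at each $x\ne0$. Thus, they are nonzero and have a common sign, which is constant on each half-line. Since $V_i\geq V_i(0)=0$, the sign is positive, and $p_i(x)=x$.

*Game 2.* Let $M_1\triangleq\operatorname{diag}(25,1)$ and $M_2\triangleq\operatorname{diag}(1,25)$. The equilibria are the positive definite solutions of
$$
X\triangleq S^2-11I=K_2M_1K_2=K_1M_2K_1. \tag{5}
$$
Taking determinants gives $\det K_1=\det K_2\triangleq\delta>0$. For $2\times2$ matrices, the Cayley-Hamilton theorem gives $KMK=\operatorname{tr}(MK)K-\det(K)\operatorname{adj}M$. Hence,
$$
X=\tau_2K_2-\delta M_2=\tau_1K_1-\delta M_1, \tag{6}
$$
where $\tau_1\triangleq\operatorname{tr}(M_2K_1)>0$ and $\tau_2\triangleq\operatorname{tr}(M_1K_2)>0$.

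If $S$ is diagonal, then so are $K_1$ and $K_2$, by (6). By (5), their first entries satisfy $k_1=5k_2$ and $36k_2^2=11+25k_2^2$. The second entries satisfy the same equations with the players exchanged. This gives $K^*$.

Suppose that $S$ is not diagonal. By (6),
$$
S=(\tau_1^{-1}+\tau_2^{-1})X+\delta(\tau_1^{-1}M_1+\tau_2^{-1}M_2).
$$
The last term is diagonal and commutes with $S$, so it is a multiple of $I$. Therefore, $\tau_1=\tau_2\triangleq\tau$ and $\tau S=2X+26\delta I$. Let $T\triangleq\operatorname{tr}S$ and $\Delta\triangleq\det S$. Substituting $X=TS-(\Delta+11)I$ gives
$$
\tau=2T,\qquad\Delta+11=13\delta,\qquad\operatorname{tr}X=T^2-26\delta .
$$
By (6), $\operatorname{tr}(M_1X)=\operatorname{tr}(M_2X)=\tau^2-50\delta$. Adding these gives $26(T^2-26\delta)=8T^2-100\delta$, that is, $T^2=32\delta$. Finally,
$$
25\delta^2=\det X=(\Delta+11)^2-11T^2=169\delta^2-352\delta ,
$$
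so $\delta=22/9$ and $T^2-4\Delta=-44/9$. This is impossible for a real symmetric matrix.

Since $S^*=6I$, differentiating (2) gives $Db_1[H]=(HM_1K_2^*+K_2^*M_1H)/12-H$. Thus, $Db_1$ multiplies the $(1,1)$, $(2,2)$, and $(1,2)$ entries by $\frac{19}6,-\frac16,\frac32$. For $Db_2$, the factors are $-\frac16,\frac{19}6,\frac32$. Hence,
$$
\det(I-Db(K^*))=\left(1+\tfrac{19}{36}\right)^2\left(1-\tfrac94\right)<0 .
$$

The quadratic terms of a nonnegative analytic solution with $V_i(0)=0$ satisfy (5) with $S\succeq0$, so they are given by $K^*$. Suppose that $d\ge3$ is the lowest degree of any further term. By (1), the coefficients $v_1,v_2$ of $x_1^lx_2^m$ in $V_1,V_2$, where $l+m=d$, satisfy
$$
6d(v_1+v_2)=(25l+5m)v_2=(5l+25m)v_1 .
$$
The determinant of this system is $100(l-m)^2-45d^2$, which is nonzero because $\sqrt5$ is irrational. Hence, there are no further terms. ∎

For a single player, $b$ is constant and the index is $+1$. The next result shows that, among games with a scalar state and scalar inputs, four players are necessary.

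**Proposition 1.** *Let $\dot x=\alpha x+\sum_{i=1}^Ng_iu_i$ with scalar state and inputs, $g_i\ne0$, $Q_i,R_{ii}>0$, $R_{ij}\ge0$, and $N\le3$. If the stabilizing linear equilibrium is unique, then its index is not $-1$.*

*Proof:* After rescaling, $g_i=R_{ii}=1$. The equilibria solve $2\lambda K_i=Q_i+\sum_jR_{ij}K_j^2$ with $\lambda\triangleq S-\alpha>0$. In the variables $y\triangleq K/\lambda$ and $t\triangleq1/\lambda>0$, they are the common zeros of
$$
\Psi_i\triangleq2y_i-Q_it^2-\sum_jR_{ij}y_j^2,\qquad\psi\triangleq\sum_jy_j-1-\alpha t .
$$
At an equilibrium, implicit differentiation gives $I-Db=I-R\operatorname{diag}(y)+y\mathbf 1^T$, where $R\triangleq[R_{ij}]$. In the Jacobian of $(\Psi,\psi)$, multiply the last column by $t$ and add the other columns with weights $y_j$. The last column becomes $(-2y,1)$, so the Jacobian determinant is $2^Nt^{-1}\det(I-Db)$.

The first step is to show that $\Psi(\cdot,0)$ has at most one zero $y\ne0$ with $\sum_jy_j\le1$, and that such a zero is nondegenerate. Draw an arc $i\to j$ if $i\neq j$ and $R_{ij}>0$. Such a zero is nonnegative, and $y_i>0$ exactly when $i$ has an arc into the support of $y$. Therefore, the support contains a cycle, and every $y_i<1$. Since $N\le3$, any two cycles share a vertex. The support is thus the set of vertices from which a cycle can be reached, and does not depend on $y$.

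Let $y,y'$ be two such zeros, possibly equal, and let $s\triangleq y+y'$. Define $P_{ii}\triangleq0$ and $P_{ij}\triangleq R_{ij}s_j/(2-s_i)$ for $i\ne j$. Then $P(y-y')=y-y'$, and if $y=y'$, then $D_y\Psi=\operatorname{diag}(2-s_i)(I-P)$. On the common support, $(Py)_i>y_i$, so the Perron eigenvalue of $P$ exceeds one. The characteristic polynomial of $P$, padded with zeros to order three, is $\mu^3-c_1\mu-c_0$ with $c_0,c_1\ge0$. It has only one positive root. Hence, $I-P$ is invertible, which proves both claims.

All zeros of $\Psi$ satisfy $0\le y_i\le2$ and $Q_1t^2\le1$. Choose a small $t_0>0$, below the value of $t$ at the equilibrium. By compactness and the implicit function theorem, the zeros of $\Psi(\cdot,t_0)$ with $\psi<0$ consist of one near the origin, where $\det D_y\Psi>0$, and at most one other, which is nondegenerate.

On a large box intersected with $\{t>t_0/2\}$, the map $(\Psi,\max\{\psi,t_0-t\})$ has Brouwer degree zero. Indeed, adding a growing nonnegative constant to its last component removes all zeros and creates none on the boundary. Its zeros are the equilibrium and the points just described, and the latter have local degrees $-\operatorname{sign}\det D_y\Psi$. The local degree of the equilibrium is therefore at least $1-1=0$. ∎

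## III. Approximate solution

### A. Time-invariant learning laws

Let player $i$ use the policy $u_i=-K_ix$, where the symmetric gain is generated by
$$
\dot z_i=\phi_i(z_i,K_{-i},x),\qquad K_i=h_i(z_i),\qquad z_i\in\mathbb R^{d_i}. \tag{7}
$$
The functions $\phi_i$ and $h_i$ are locally Lipschitz and may depend on all the data of the game. The dimensions $d_i$ are arbitrary, so $z_i$ can contain actor weights, critic weights, and filter states.

The set $x=0$ is invariant, and a UUB guarantee for $(x,z)$ restricts to one on this set. For lower bounds, it therefore suffices to set $x=0$, and this argument is omitted. The *frozen systems* and the *joint system* are, respectively,
$$
\dot z_i=\phi_i(z_i,K_{-i})\ \text{ with $K$ constant},\qquad\qquad\dot z=\phi(z,h(z)).
$$

A compact convex set $D$ with nonempty interior is called *trapping* for a system if all solutions that start in $D$ exist for $t\ge0$ and lie in the interior of $D$ after a common finite time. A UUB estimate whose ultimate ball is smaller than its ball of initial conditions provides trapping sets. A system is *globally UUB* if there is a fixed ball that contains the solutions from any bounded set after a finite time depending on that set.

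The following assumption states that each player can approximately solve its own optimal control problem when the others stop learning. It is an approximate form of the rationality requirement in [13] and the asymptotic best-response property in [7].

**Assumption 1** (with parameters $\varepsilon,C\ge0$). The frozen systems are globally UUB, with ultimate bounds that are uniform over bounded sets of $K$, and their solutions satisfy
$$
\limsup_{t\to\infty}\|h_i(z_i(t))-b_i(K)\|\le\varepsilon\|b_i(K)\|+C .
$$

### B. Value function approximation

In Game 1, the basis $\sigma_i(x)=x^2$ is exact, and all ideal weights equal one. Let $a_i=K_i$ and $c_i$ denote the policy and value function weights of [1]. The regressor is $\omega=-2Sx^2$, and the BE is $x^2(3+a_i^2+4a_{i'}^2-2Sc_i)$. Hence, the closed loop of [1] is
$$
\begin{aligned}
\dot x&=-Sx,\\
\dot a_i&=-\eta_{a1i}(a_i-c_i)-\eta_{a2i}a_i-2S\chi_ic_i(a_i+4a_{i'}),\\
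\dot c_i&=2S\Gamma_i\chi_i\,(3+a_i^2+4a_{i'}^2-2Sc_i),\\
\dot\Gamma_i&=\beta_i\Gamma_i-\eta_{c1i}\Gamma_i^2\omega^2/(1+\nu_i\Gamma_i\omega^2)^2\qquad\text{while }\Gamma_i<\overline\Gamma_i,
\end{aligned} \tag{8}
$$
where, for preselected points $x_{ik}$,
$$
\chi_i\triangleq\frac{\eta_{c1i}x^4}{1+4\nu_i\Gamma_iS^2x^4}+\frac{\eta_{c2i}}{M_{xi}}\sum_{k=1}^{M_{xi}}\frac{x_{ik}^4}{1+4\nu_i\Gamma_iS^2x_{ik}^4}.
$$

Once $\Gamma_i$ reaches $\overline\Gamma_i$, it is held there. This selects a Filippov solution of the discontinuous saturation law in [1], and the only one when $x(0)=0$. If each player has a nonzero preselected point, the rank condition of [1] holds along every solution on which $S$ is bounded away from zero.

After saturation, (8) has the form (7). Its best-response error depends on the gains, so it is analyzed separately, without Assumption 1.

## IV. Stability analysis

### A. General learning laws

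The analysis uses the homotopy and product properties of the Brouwer degree. The first lemma is classical (cf. [14]).

**Lemma 1.** *If $D$ is trapping for $\dot z=F(z)$, with $F$ locally Lipschitz, then $\deg(-F,\operatorname{int}D)=1$.*

*Proof:* Let $\Phi_t$ denote the flow. No point of $\partial D$ is stationary or periodic. Hence, $(z-\Phi_t(z))/t$, extended by $-F$ at $t=0$, is a homotopy without boundary zeros. For large $t$, $\Phi_t$ maps the convex set $D$ into its interior, so the degree is one. ∎

The next lemma is a nonlinear version of the sign conditions in [10] and [11]. It allows the rest points to be biased, nonunique, and degenerate.

**Lemma 2.** *In either game, let $U$ be an open ball centered at $K^*$, and let $D=\prod_iD_i$. Suppose that:*

*(a) each $D_i$ is trapping for the corresponding frozen system, for every $K\in\overline U$;*

*(b) if $K\in\partial U$, $z\in D$, and $\phi(z,K)=0$, then $K$ is not on the segment from $h(z)$ to $b(K)$;*

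*(c) $D$ is trapping for the joint system.*

*Then the joint system has a rest point $z\in D$ with $h(z)\notin\overline U$.*

*Proof:* Suppose not. By (b), every joint rest point in $D$ then satisfies $h(z)\in U$. On $D\times\overline U$, define
$$
G_\tau(z,K)\triangleq\big(-\phi(z,K),\;K-(1-\tau)h(z)-\tau b(K)\big),\qquad0\le\tau\le1 .
$$
By (a) and (b), $G_\tau$ has no boundary zeros. Hence, $\deg G_0=\deg G_1$.

The second component of $G_1$ vanishes only at $K^*$. Thus, the first component can be deformed linearly to $-\phi(z,K^*)$ without changing the zeros. By Lemma 1, the product property, and Theorem 1, $\deg G_1=-1$.

The second component of $G_0$ vanishes only if $K=h(z)$. Thus, the first component can be deformed linearly to $-\phi(z,h(z))$ without changing the zeros. The zeros of this new first component are joint rest points, at which $h(z)\in U$. Since $U$ is convex, the second component can then be deformed linearly to $K-K^*$ without boundary zeros. By (c) and Lemma 1, $\deg G_0=1$, a contradiction. ∎

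For $R>0$, define
$$
e(R)\triangleq\min_{\|K-K^*\|=R}\|K-b(K)\|.
$$
By Theorem 1, $e(R)>0$ for every $R$.

**Theorem 2.** *Consider a law of the form (7) in either game, and let $R>0$. Suppose that, whenever $\|K-K^*\|\le R$, each $D_i$ is trapping for the corresponding frozen system, and the solutions that start in $D_i$ satisfy*
$$
\limsup_{t\to\infty}\|h_i(z_i(t))-b_i(K)\|<e(R).
$$
*If $\prod_iD_i$ is trapping for the joint system, then it contains a joint rest point with $\|h(z)-K^*\|>R$. In particular, if Assumption 1 holds with $\varepsilon=C=0$, then the joint system is not globally UUB.*

*Proof:* Let $U$ have radius $R$. If condition (b) of Lemma 2 failed at $(z,K)$, then $\|K-b(K)\|\le\|h(z)-b(K)\|<e(R)$, contrary to the definition of $e(R)$. Hence, Lemma 2 gives the first claim.

For the second claim, suppose that the joint system is globally UUB. Then the hypotheses hold for sufficiently large balls $D_i$. However, every joint rest point satisfies $h(z)=b(h(z))$, so $h(z)=K^*$. This contradicts the first claim. ∎

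In Game 1, the amount of bias needed to restore boundedness can be computed exactly. Define
$$
\varepsilon^*\triangleq1-\frac1{\sqrt5-1}=\frac{3-\sqrt5}4 .
$$

**Theorem 3.** *Consider Game 1.*

*(a) If a law of the form (7) satisfies Assumption 1 with $\varepsilon<\varepsilon^*$ and any $C$, then the joint system is not globally UUB.*

*(b) For every $\varepsilon>\varepsilon^*$, there is a law of the form (7) with $z_i=K_i$ that satisfies Assumption 1 with $C=0$ and makes $(x,K)=(0,\mathbf 1)$ globally asymptotically stable.*

*Proof: (a)* The first step is to show that the set
$$
E\triangleq\{K:\ |K_i-b_i(K)|\le\varepsilon b_i(K)+C\text{ for all }i\}
$$
is bounded. The function $b_i$ differs by at most $\sqrt3$ from the nonnegative, positively homogeneous function
$$
b_i^0(K)\triangleq\sqrt{S_i^2+4K_{i'}^2}-S_i .
$$
If $E$ were unbounded, normalizing a divergent sequence would give a limit $k\ne0$ with $(1-\varepsilon)b_i^0(k)\le k_i\le(1+\varepsilon)b_i^0(k)$. In particular, $k\ge0$.

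By symmetry, assume that $k_1+k_2\le k_3+k_4$. For $i=1,2$, this gives $S_i\ge2k_{i'}$. Since $b_i^0$ is nonincreasing in $S_i$ for fixed $k_{i'}$,
$$
k_i\le(1+\varepsilon)(2\sqrt2-2)k_{i'},\qquad i=1,2 .
$$
The factor is less than $1.2\times0.83<1$, so $k_1=k_2=0$. Then
$$
k_i\ge(1-\varepsilon)(\sqrt5-1)k_{i'},\qquad i=3,4 .
$$
This factor exceeds one, so $k=0$, a contradiction.

Choose an open ball $U\supset E$ centered at $K^*$. If $\phi(z,K)=0$ and $K$ is on the segment from $h(z)$ to $b(K)$, then $K\in E$ by Assumption 1. Hence, condition (b) of Lemma 2 holds, and every joint rest point has $h(z)\in E$. If the joint system were globally UUB, conditions (a) and (c) would hold for large balls $D_i$. Lemma 2 would then give a joint rest point with $h(z)\notin E$.

*(b)* It suffices to consider $\varepsilon<1$. Let $\theta\triangleq1-\varepsilon$, so that $\theta(\sqrt5-1)<1$, and select
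$$
\dot K_i=f_i(K)-K_i,\qquad f_i\triangleq\operatorname{median}\{\theta b_i,\,1,\,b_i\}. \tag{9}
$$
The function $f_i$ does not depend on $K_i$ and lies in $[\theta b_i,b_i]$, so Assumption 1 holds.

Let $\|K(0)\|\le\rho$. Since $f_i>0$, $K_i(t)\ge-\rho e^{-t}$. The function $b_i$ is globally Lipschitz, and it is at most $(\sqrt5-1)K_{i'}+\sqrt3$ on the nonnegative orthant. Hence, $f_i\le\theta(\sqrt5-1)\|K\|+C_\rho$ along these solutions for some constant $C_\rho$, and the solutions are uniformly bounded. The $\omega$-limit set $\Omega$ of the ball $\|K\|\le\rho$ is therefore nonempty, compact, and invariant, and it attracts the ball uniformly [15]. It lies in the nonnegative orthant.

Let $M$ and $m$ be the largest and smallest coordinates of points in $\Omega$. By invariance, an extremal coordinate has zero derivative, so it equals the corresponding $f_i$. Let $p$ denote the gain of the partner of $i$, and $y$ the sum of the gains of the other pair. On $\Omega$, (2) gives
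$$
b_i^2+2b_i(p+y)=3+4p^2,\qquad m\le p\le M,\quad2m\le y\le2M. \tag{10}
$$

Suppose that $M>1$. At the largest coordinate, $b_i=M/\theta\ge(\sqrt5-1)p$, so $b_i^2+2b_ip\ge4p^2$. By (10), $2b_iy\le3$. Hence, $4mM\le3\theta<2.43$, and $m<0.61$. At the smallest coordinate, therefore, $b_i=m$, and (10) gives
$$
3=m^2+2my+(2mp-4p^2)\le\tfrac54m^2+4mM<2.9 .
$$
This contradiction shows that $M\le1$.

If $m<1$, then again $b_i=m$ at the smallest coordinate, and (10) gives $3+4p^2\le3p^2+4m$. Thus, $3+m^2\le4m$, which is false for $m<1$.

Hence, $\Omega=\{\mathbf 1\}$. Uniform attraction of bounded sets and continuous dependence on initial conditions give global asymptotic stability of $\mathbf 1$. Since $\dot x=-Sx$ and $S\to4$, the conclusion for $(x,K)$ follows. ∎

*Remark 1.* The law (9) uses the value of the equilibrium. It serves only to show that part (a), which permits such knowledge, cannot be improved.

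*Remark 2.* In Game 1, $e(R)\ge\kappa R$ for a constant $\kappa>0$. For small $R$, this follows from the invertibility of $I-A$. For large $R$, it holds because $b^0$ has no nonzero fixed point. For intermediate $R$, it follows from uniqueness. A small perturbation of the scalar game that keeps $R_{ij}\ge0$ changes $b$ by a small multiple of $1+\|K\|$, and changes $Db$ little near $\mathbf 1$. Hence, all such nearby games, including games with strictly positive cross weights, have a unique stabilizing linear equilibrium of index $-1$, and Theorem 2 applies to them.

### B. The concurrent learning-based laws

The analysis of (8) needs an estimate that is uniform over all ratios of the learning rates. With $A$ from (4), define the $9\times9$ matrix
$$
J\triangleq\begin{bmatrix}-1&0&0\\0&-I&I\\0&A&-I\end{bmatrix}.
$$

**Lemma 3.** *There is a constant $L$ such that $\|(\mathrm iW-J)^{-1}\|\le L$ for every real diagonal matrix $W$ with $W\succeq0$ or $W\preceq0$.*

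*Proof:* By conjugation, it suffices to consider $W\succeq0$. The first diagonal block is harmless. If the claim failed for the remaining block, there would be a sequence of matrices $W$ and unit vectors in $\mathbb C^8$ whose images tend to zero. Divide each row by its diagonal entry, which has modulus at least one, and pass to a subsequence. The limit $(v,w)\ne0$ satisfies
$$
v_j=\xi_jw_j,\qquad w_j=\xi_j'(Av)_j,
$$
where each $\xi_j$ and $\xi_j'$ is zero or has the form $(1+\mathrm is)^{-1}$ with $s\ge0$. In particular, $v\ne0$. On the support of $v$,
$$
(Av)_j=(1+\mathrm is_j)(1+\mathrm is_j')v_j,\qquad s_j,s_j'\ge0 .
$$
Since $A$ is symmetric, $0=\operatorname{Im}(v^*Av)=\sum_j(s_j+s_j')|v_j|^2$, with the sum taken over the support. Thus, $s_j=s_j'=0$ there, and a principal submatrix of $I-A$ is singular. However, the principal minors of $I-A$ take only the values $1$, $\frac7{16}$, $\frac{15}{16}$, $\frac7{32}$, and $-\frac{147}{256}$. ∎

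**Theorem 4.** *There is an absolute constant $r>0$ with the following property. In (8), fix any positive $\eta_{c1i},\eta_{c2i},\eta_{a1i},\nu_i,\beta_i,\overline\Gamma_i$, any $\eta_{a2i}\ge0$, and, for each player, any preselected points that are not all zero. Call an initial condition accurate if its solution exists for all $t\ge0$ and*
$$
\limsup_{t\to\infty}\max_i|a_i(t)-1|<r .
$$
*Then the accurate initial conditions $(x,a,c,\Gamma)$ have Lebesgue measure zero in $\mathbb R^9\times\prod_i(0,\overline\Gamma_i)$. Moreover, for $x(0)=0$ and any fixed $\Gamma_i(0)\in(0,\overline\Gamma_i]$, the accurate initial weights have measure zero in $\mathbb R^8$.*

*Proof:* The proof is a frequency-domain form of the classical Lyapunov-Perron argument. Throughout, $r$ is small, and the constants in $O(\cdot)$ do not depend on the gains or the points. Assume that an accurate solution exists, since otherwise there is nothing to prove.

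*Step 1: Accuracy forces the bias terms to be small.* Along an accurate solution, eventually $|S-4|\le4r$. Hence, $x\to0$, and every $\Gamma_i$ saturates in finite time. Consider first the smooth system for $y\triangleq(x,a,c)$ with $\Gamma_i=\overline\Gamma_i$.

Let $\chi_i^0>0$ be the value of $\chi_i$ at $(x,S)=(0,4)$. The definition of $\chi_i$ gives $|S\,\partial_S\chi_i|\le2\chi_i$, and $\partial_x\chi_i=0$ at $x=0$. Hence, there is an $\overline x\in(0,r]$, which may depend on the design, such that
$$
\frac{\chi_i}{\chi_i^0}=1+O(r),\qquad\frac{\partial_S\chi_i}{\chi_i^0}=O(1),\qquad\frac{\partial_x\chi_i}{\chi_i^0}=O(1) \tag{11}
$$
whenever $|x|\le\overline x$ and $|S-4|\le4r$.

The critic equation can be written as
$$
\dot c_i=4S^2\overline\Gamma_i\chi_i\,(T_i(a)-c_i),\qquad T_i(a)\triangleq\frac{3+a_i^2+4a_{i'}^2}{2S},
$$
where $T(\mathbf 1)=\mathbf 1$ and $DT(\mathbf 1)=A$. The coefficient is eventually bounded below by a positive number. Hence, for an absolute constant $C_1$, every accurate solution eventually remains in the box
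$$
\Pi\triangleq\{|x|\le\overline x,\ |a_i-1|\le r,\ |c_i-1|\le C_1r\text{ for all }i\}.
$$
On $\Pi$, the last two terms of the actor equation have the same sign, and for small $r$,
$$
\dot a_i\le(1+C_1)r\,\eta_{a1i}-\tfrac12(\eta_{a2i}+\chi_i^0).
$$
Some solution remains in $\Pi$ forever, so the right-hand side is nonnegative. Therefore,
$$
(\eta_{a2i}+\chi_i^0)/\eta_{a1i}=O(r). \tag{12}
$$

Let $\Lambda$ be the diagonal matrix with the entries $4$, $\eta_{a1i}$, and $64\overline\Gamma_i\chi_i^0$ in the positions of $x$, $a_i$, and $c_i$. Write the system as $\Lambda^{-1}\dot y=H(y)$. By (11), (12), and $T_i-c_i=O(r)$, the Jacobian satisfies $DH=J+O(r)$ on $\Pi$. Fix $r$, independently of the design, so small that
$$
\|DH-J\|\le\frac1{4L}\quad\text{on }\Pi. \tag{13}
$$

*Step 2: Almost no solution remains in $\Pi$.* Since $\det(-J)=\det(I-A)<0$, the polynomial $\det(\lambda\Lambda^{-1}-J)$ has a root $\lambda>0$. Let $\zeta$ be a corresponding real eigenvector of $\Lambda J$. Its $x$-component is zero. Choose $\mu\in(0,\lambda)$ with $\mu\|\Lambda^{-1}\|\le1/(2L)$. By Lemma 3,
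$$
\big\|\big((\mu+\mathrm is)\Lambda^{-1}-J\big)^{-1}\big\|\le2L\qquad\text{for all }s\in\mathbb R. \tag{14}
$$

Suppose that two solutions remain in $\Pi$ for all $t\ge0$, and that their difference $v$ has $v(0)$ parallel to $\zeta$. Extend $v$ to $t<0$ by $v(t)\triangleq e^{\lambda t}v(0)$. Since $\Pi$ is convex, (13) gives
$$
\Lambda^{-1}\dot v=(J+P(t))v,\qquad\|P(t)\|\le\frac1{4L},
$$
with $P=0$ for $t<0$. The function $w\triangleq e^{-\mu t}v$ and its derivative are square integrable on $\mathbb R$, and $\Lambda^{-1}(\dot w+\mu w)-Jw=Pw$. Plancherel's theorem and (14) give $\|w\|_{L^2}\le\frac12\|w\|_{L^2}$. Hence, $v=0$.

Let $\Theta$ be the closed set of points whose solutions remain in $\Pi$ for all $t\geq0$. It meets each line parallel to $\zeta$ at most once. By Fubini's theorem, $\Theta$ is null in $\mathbb R^9$, and its section $x=0$ is null in $\mathbb R^8$. Every accurate solution lies in $\Theta$ at some integer time, and the flow maps are diffeomorphisms onto their images. Hence, the accurate initial conditions of the saturated system form a null set.

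*Step 3: Unsaturated least-squares gains.* If $x(0)=0$, then $\Gamma_i(t)=\min\{\overline\Gamma_i,\Gamma_i(0)e^{\beta_it}\}$ does not depend on the weights. The maps from the initial weights to the weights at integer times are again diffeomorphisms onto their images. Pulling back the section $x=0$ of $\Theta$ proves the second claim.

For the first claim, use induction on the number of unsaturated gains, starting from Step 2. With a given set of gains held at saturation, the system is smooth, and it extends smoothly across the other saturation levels. An accurate solution reaches one of the remaining hyperplanes $\Gamma_j=\overline\Gamma_j$ at an accurate point. By the induction hypothesis, the accurate points form a null subset $Z_j$ of that hyperplane. The points that flow into $Z_j$ lie in the image of a subset of $Z_j\times\mathbb R$ under the backward flow. This is a smooth map between spaces of equal dimension, so the image is null. ∎

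*Remark 3.* Theorem 4 does not dispute that the errors in [1] can be ultimately bounded. It shows that in Game 1, any ultimate bound that holds on a neighborhood of the ideal weights, however small, is at least $r$. The function reconstruction error is zero, and the rank condition holds wherever the policy error is below $r$. Neither can account for this lower bound.

## V. Conclusion

Linear-quadratic regulation games with positive definite state costs can have a unique linear feedback-Nash equilibrium of index $-1$. In such games, time-invariant learners face a conflict between accuracy against fixed opponents and boundedness under simultaneous learning. For the four-player example, the conflict has the sharp threshold $(3-\sqrt5)/4$. For the same example, the ultimate error of the concurrent learning-based laws cannot be reduced below an absolute constant by any choice of gains or preselected points.

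Both examples use cross weights on the inputs, and the lower bounds concern learned policies that are linear in the state. They do not cover time-varying exploration signals or the exchange of internal states between players. The constant in Theorem 4 is obtained by compactness, and its best value is not determined.
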